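# OFFLINE PREFERENCE-BASED VALUE OPTIMIZATION WITHOUT A PREFERENCE MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for offline preference-based reinforcement learning (PbRL) typically assume that labels are drawn through a known link function. They scale with a constant that is exponential in the horizon for the Bradley–Terry–Luce model and infinite for noiseless labels. Without such a model, the optimal policy is not identifiable. We show that this obstruction fades as trajectories grow longer than the relaxation time of the behavior policy. Our only structural assumption on the labels is that the win rate of a trajectory is a nondecreasing function of its return. We prove that projecting any such function onto additive rewards recovers the true reward, up to scale and a small error. This leads to *Ordinal Value Optimization* (OVO), which fits the value alignment loss of Kang & Oh (2026) to raw labels. Suppose that labels have constant correlation with returns and that enough unlabeled trajectories are available. For horizon $H$, relaxation time $t$, concentrability $C$, reward class $\mathcal R$ and $M$ labels, OVO has per-step suboptimality
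$$\tilde{\mathcal O}\Big(t\sqrt{C/H}+\sqrt{Ct\log|\mathcal R|/M}\Big).$$
Both terms are minimax optimal up to logarithmic factors. When annotators disagree, the same algorithm approximately maximizes an explicit weighted sum of their utilities.

## 1 INTRODUCTION

A preference label reports which of two trajectories is better. An agent in a stochastic environment must also know by how much, because it has to weigh one lottery against another. The theory of offline PbRL bridges this gap by assuming that
$$\mathbb P(\tau^1\text{ is preferred to }\tau^0)=\Phi\big(r^\star(\tau^1)-r^\star(\tau^0)\big)$$
for a known link $\Phi$ (Zhu et al., 2023; Zhan et al., 2024; Kang & Oh, 2025; 2026). The resulting bounds grow with $\kappa=1/\inf\Phi'$. For the Bradley–Terry–Luce (BTL) link and rewards in $[0,1]$, we have $\kappa\ge e^H$. For a teacher who always picks the higher return, $\kappa=\infty$. For human annotators, $\Phi$ is unknown and need not exist. The assumption has nevertheless appeared unavoidable, since Wang et al. (2023) showed that an unknown link or noiseless labels can leave the optimal policy undetermined.

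Our starting point is the PVO algorithm of Kang & Oh (2026). Its *value alignment loss* is a least-squares loss on differences of whole-trajectory sums. To explain its empirical robustness, Kang & Oh hypothesize that this loss smooths the errors of a misspecified reward model. We prove a strong statement of this kind. Least squares over trajectory sums removes an *arbitrary bounded monotone distortion* of the return, up to an error that vanishes as the spread of returns grows. The raw label can therefore serve as the regression target, and no preference model is needed.

This paper makes four contributions.

- **Linearization Theorem.** The projection of a monotone function of the return onto additive rewards is nearly proportional to the true reward (Theorem 4.1). The state space is arbitrary and the dynamics may depend on time. Only the behavior policy has to mix.
- **Algorithm and Guarantee.** OVO replaces the likelihood step of PVO by least squares on labels. Its guarantee contains no $\kappa$ (Theorem 4.2). When $H\ge\tilde\Omega(Ct^2/\varepsilon^2)$, it reaches per-step error $\varepsilon$ with $\tilde{\mathcal O}(Ct\log|\mathcal R|/\varepsilon^2)$ labels.
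- **Matching Lower Bounds.** The dependence on $H$, $t$, $C$, $M$ and $\log|\mathcal R|$ is optimal up to logarithmic factors (Theorem 4.3). In particular, $H\approx Ct^2$ is the horizon at which ordinal feedback starts to suffice.
- **Extensions.** We treat single-policy coverage, populations of annotators with different rewards, and comparisons of segments (Section 5).

### 1.1 RELATED WORK

**Offline PbRL Theory.** Zhu et al. (2023) analyze linear rewards. Zhan et al. (2024) and Kang & Oh (2025; 2026) treat general function classes. Jia et al. (2025) show that state-action coverage suffices for trajectory-level feedback, and Ren & Xie (2026) give a pessimistic actor-critic method under that coverage. The preference guarantees in all of these works use a known link and depend on its curvature.

**Unknown Preference Models.** Xu et al. (2020) avoid a link by assuming that comparisons between policies reflect their values. The closest work in purpose is that of Zhang & Ying (2025). They allow an unknown link, compare batches of trajectories online, and converge to an approximately stationary policy. Their residual error decreases with the batch size. We use offline comparisons of single trajectories and compete with the optimal policy. Kallus (2025) treats unknown links in language model alignment as a single-index problem. Siththaranjan et al. (2024) show that preference learning aggregates hidden context by Borda count, and Gölz et al. (2025) quantify the utility that can be lost under heterogeneous preferences.

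**Origins of the Techniques.** Least squares on comparisons is known to estimate the Borda score (Jiang et al., 2011; Azar et al., 2024). Brillinger (1982) showed that least squares recovers the direction of a single-index model with Gaussian covariates. Approximate versions for independent coordinates appear in Matulef et al. (2010), Ai et al. (2014) and Goldstein & Wei (2019). Theorem 4.1 is a result of this type for the infinite-dimensional space of additive functions of a Markov chain. Its proof uses Fourier smoothing and the operator perturbation method of Nagaev (1957). For normal approximation, that method has been developed under an $L^2$ spectral gap (Ferré et al., 2012) and for inhomogeneous chains (Dolgopyat & Hafouta, 2023; Hafouta, 2025).

## 2 PRELIMINARIES

**Markov Decision Processes.** The environment is an episodic MDP $(\mathcal S,\mathcal A,H,P^\star,r^\star)$. The state space is standard Borel, $\mathcal A$ is finite, $H\ge2$, the initial distribution is known, and $r^\star_h\in[0,1]$. Write $z_h=(s_h,a_h)$ and $\tau=(z_1,\dots,z_H)$. An *additive function* has the form $g(\tau)=\sum_hg_h(z_h)$ with bounded real summands. Let $J_g(\pi)=\mathbb E_\pi[g(\tau)]$ and $J=J_{r^\star}$. The optimal action value function is $Q^\star$, and $\pi^\star$ is its greedy policy.

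**Offline Preference Data.** We are given $M$ i.i.d. labeled pairs $\mathcal D_{\rm PF}=\{(\tau^{m,0},\tau^{m,1},y^m)\}$ and $N$ i.i.d. unlabeled pairs $\mathcal D_{\rm TJ}=\{(\tau^{n,0},\tau^{n,1})\}$. The two trajectories in a pair are drawn independently from an unknown Markov policy $\mu$. The label is $y=1$ if $\tau^1$ is preferred and $y=-1$ otherwise. We write $\Psi(\tau^1,\tau^0)=\mathbb E[y\mid\tau^0,\tau^1]$ and $\Delta g=g(\tau^1)-g(\tau^0)$. Labels are *noiseless* if $y=\operatorname{sign}(\Delta r^\star)$, with ties broken by a fair coin.

**Function Approximation.** We use three finite classes: rewards $\mathcal R$ with summands in $[0,1]$, transitions $\mathcal P=\prod_h\mathcal P_h$, and action values $\mathcal F$ with range $[0,H]$. For $f\in\mathcal F$, let $\pi_f$ be its greedy policy, $V_{h,f}=\max_af_h(\cdot,a)$ and $V_{H+1,f}=0$. Following Kang & Oh (2026), the *induced reward* is
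$$r^P_{h,f}=f_h-P_hV_{h+1,f},\qquad r_f=r_f^{P^\star}.$$
By construction, $f$ solves the Bellman optimality equation for $r_f$. Hence $\pi_f$ is optimal for $r_f$, and $r_{Q^\star}=r^\star$.

**Additional Notations.** Unmarked expectations are under $\mu$. For functions of a trajectory, $\langle\cdot,\cdot\rangle$ is the covariance and $\|\cdot\|$ is the standard deviation, while $\|\cdot\|_s$ is the $L^s$ norm. We denote by $\Pi$ the orthogonal projection onto the closure of the additive functions, modulo constants. The empirical version of $\|u\|^2$ is $\|u\|_{\rm TJ}^2=\frac1{2N}\sum_{\mathcal D_{\rm TJ}}(\Delta u)^2$. The letters $c$ and $K$ denote positive absolute constants that may change between lines, and $\lesssim$ hides such a constant.

## 3 ALGORITHM

### 3.1 ALIGNING REWARDS WITH RAW LABELS

PVO first fits a reward model $\hat r$ by maximum likelihood, and then minimizes the value alignment loss $\sum(\Delta r_f^{\hat P}-\Delta\hat r)^2$. Only the first step uses the link. We replace that step by the same squared loss with the label as its target. The following quantity describes what this loss estimates.

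**Definition 1** (Borda Score). *The Borda score of a trajectory is $b(\tau)=\frac12\mathbb E_{\tau'\sim\mu}[\Psi(\tau,\tau')-\Psi(\tau',\tau)]\in[-1,1]$.*

Thus $(1+b(\tau))/2$ is the win rate of $\tau$ against $\mu$. Since $\mathbb E[y\Delta g]=2\langle b,g\rangle$ and $\mathbb E(\Delta g)^2=2\|g\|^2$, every additive $g$ satisfies
$$\mathbb E(\Delta g-y)^2=2\|g-\Pi b\|^2+\text{const}.\tag{1}$$
For noiseless labels, $b$ records only the rank of the return, and maximizing expected rank is different from maximizing expected return. We will show that the projection $\Pi$ restores the missing cardinal information.

### 3.2 ORDINAL VALUE OPTIMIZATION

Labels and rewards have different units, so both regressions include a scale. Given a cap $\bar\alpha$, let
$$\Lambda=\{\bar\alpha j/H^2:j\in[H^2]\},\qquad\mathcal G=\{\alpha r:\alpha\in\Lambda,\ r\in\mathcal R\}.$$
The default $\bar\alpha=1$ requires no knowledge of the instance.

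---

**Algorithm 1** OVO: Ordinal Value Optimization

1. **Input:** $\mathcal D_{\rm PF}$, $\mathcal D_{\rm TJ}$, cap $\bar\alpha$.
2. Fit $\hat g\in\arg\min_{g\in\mathcal G}\sum_{\mathcal D_{\rm PF}}(\Delta g-y)^2$.
3. For each $h<H$, let $\hat P_h\in\mathcal P_h$ minimize the negative log likelihood $\hat L_h$ of the step-$h$ transitions in $\mathcal D_{\rm TJ}$.
4. Fit $(\hat\alpha,\hat f)\in\arg\min_{\alpha\in\Lambda,f\in\mathcal F}\sum_{\mathcal D_{\rm TJ}}(\alpha\Delta r_f^{\hat P}-\Delta\hat g)^2$.
5. **Return** $\hat\pi=\pi_{\hat f}$.

---

Like PVO, the algorithm only minimizes empirical losses. It has no confidence sets and no minimax step.

## 4 THEORETICAL ANALYSIS

We use one assumption on the labels and one on the function classes. Proofs are given in Appendix A.

**Assumption 1** (Ordinal Consistency). *There is a nondecreasing $\varphi:\mathbb R\to[-1,1]$ with $b(\tau)=\varphi(r^\star(\tau))$.*

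The function $\varphi$ is unknown and may be discontinuous. The assumption holds for every nondecreasing link, including noiseless labels. It also holds for every strongly stochastically transitive model (Shah et al., 2017) that orders trajectories by return, such as one whose noise grows with the level of the return.

**Assumption 2** (Realizability). *We have $r^\star\in\mathcal R$, $P^\star\in\mathcal P$ and $Q^\star\in\mathcal F$.*

**Definition 2** (Relaxation Time). *The policy $\mu$ has relaxation time at most $t\in\mathbb N$ if $|\operatorname{Corr}(u(z_h),u'(z_{h+t}))|\le\frac12$ for all $h\le H-t$ and all square-integrable $u,u'$. We set $\ell=t\log(2H)$.*

The choice $t=H$ is always valid. The relaxation time is at most a constant times the uniform mixing time in total variation (see Bradley, 2005). It is also bounded for reversible stationary chains with an absolute spectral gap.

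**Definition 3** (Concentrability). *Let $d^\pi_h$ be the law of $z_h$ under $\pi$. Define*
$$C_\pi=\frac1H\sum_h\mathbb E\big[(d_h^\pi/d_h^\mu)^2\big],\qquad C=\max_{f\in\mathcal F}C_{\pi_f}.$$

This coefficient is at most the largest state-action density ratio. Finally, we define the spread of returns, the signal strength of the labels, and their ratio:
$$\sigma=\|r^\star\|,\qquad\rho=\frac{\langle b,r^\star\rangle}{\sigma}=\frac{\mathbb E[y\Delta r^\star]}{2\sigma},\qquad\alpha^\star=\frac\rho\sigma .$$
We assume $\sigma,\rho>0$. Clearly $\rho\le1$ and $\sigma\le H$. Summing the bounds $|\operatorname{Cov}(r_h^\star,r_k^\star)|\le\frac142^{-\lfloor|h-k|/t\rfloor}$ gives $\sigma^2\le Ht$. For both noiseless and BTL labels, $\rho\ge c$ once $\sigma\ge K\ell$ (Lemma A.4).

**Theorem 4.1** (Linearization). *Let $b=\varphi(r^\star(\tau))$ for any nondecreasing $\varphi:\mathbb R\to[-1,1]$, and let $\alpha^\star=\langle b,r^\star\rangle/\sigma^2$. Then*
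$$\|\Pi b-\alpha^\star r^\star\|\lesssim\ell/\sigma .$$

After division by $\alpha^\star$, the error in the return of a whole trajectory is $\mathcal O(\ell/\rho)$, which is only logarithmic in $H$. The theorem also applies when $b$ is the output of a monotonically distorted reward model. In this sense it confirms the hypothesis of Kang & Oh for that kind of misspecification.

For $\delta\in(0,\frac12]$, define
$$e_M=\frac\ell\sigma+\bar\alpha\ell\log\frac{2M}\delta\sqrt{\frac{\log(2H|\mathcal R|/\delta)}M},\qquad e_N=H^2\sqrt{\frac{\log(2H|\mathcal R||\mathcal F||\mathcal P|/\delta)}N}.$$

**Theorem 4.2** (Guarantee for OVO). *Suppose Assumptions 1 and 2 hold and $\bar\alpha\in[1/\ell,1]$. With probability at least $1-\delta$,*
$$\min_{\lambda\ge0}\|\lambda\hat g-r^\star\|\lesssim\frac\sigma\rho e_M,\qquad J(\pi^\star)-J(\hat\pi)\lesssim\frac\sigma\rho\sqrt{CH}\,(e_M+e_N).$$

Take $\bar\alpha=1/\ell$ and enough unlabeled pairs that $e_N\le e_M$. Polynomially many suffice. Then
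$$\frac{J(\pi^\star)-J(\hat\pi)}H\le\frac1\rho\,\tilde{\mathcal O}\left(t\sqrt{\frac CH}+\sqrt{\frac{Ct\log|\mathcal R|}M}\right),\tag{2}$$
where $\tilde{\mathcal O}$ hides logarithms of $H$, $M$ and $1/\delta$ only. The default $\bar\alpha=1$ multiplies the second term by $\ell$. Neither term of (2) can be improved.

**Theorem 4.3** (Lower Bounds). *Let $C\ge4$, and let $t$ be a multiple of $3$ that divides $H$. Consider any learner that is given $M$ labeled pairs, $P^\star$, $\mu$ and the link. In each case below there is an instance satisfying Assumptions 1 and 2, with relaxation time at most $t$, concentrability at most $C$ and $\rho\ge c$, on which the stated bound holds.*

*(a) If $H\ge C\max\{t^2,\log(4M)\}$, then with noiseless labels and $|\mathcal R|=2$,*
$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge c\,t\sqrt{CH/\log(4M)}.$$

*(b) If $d\in\mathbb N$ and $M\ge Ctd$, then with a logistic link and $|\mathcal R|=2^d$,*
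$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge c\,H\sqrt{Ctd/M}.$$

Under BTL labels, the guarantee for PVO asks for a number of labels proportional to $\kappa^2\ge e^{2H}$. Under noiseless labels it is vacuous. The bound (2) covers both cases without knowing which one holds. Its first term does not decrease with $M$. Part (a) shows that in the worst case this term can decrease only logarithmically. Together, the two theorems determine the size of the identifiability obstruction of Wang et al. (2023) in the offline setting.

## 5 EXTENSIONS

### 5.1 SINGLE-POLICY COVERAGE

The estimate $\hat g$ can also be combined with the robust planning rule of Zhan et al. (2024). Given a radius $e$, define
$$\hat{\mathcal G}=\{g\in\mathcal G:\|g-\hat g\|_{\rm TJ}\le e\},$$
$$\hat{\mathcal P}=\{P\in\mathcal P:\hat L_h(P_h)\le\hat L_h(\hat P_h)+2\log(4H|\mathcal P|/\delta)\text{ for all }h<H\}.$$
Let $J_{g,P}$ denote value under transitions $P$, and let $\bar g=\frac1N\sum_ng(\tau^{n,0})$. Choose
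$$\tilde\pi\in\arg\max_\pi\min_{g\in\hat{\mathcal G},\,P\in\hat{\mathcal P}}\ J_{g,P}(\pi)-\bar g .$$

**Theorem 5.1.** *In the setting of Theorem 4.2, suppose that $\sigma\ge\ell$, $M\ge K\log(2H|\mathcal R|/\delta)$ and $e\ge K(e_M+e_N)$. With probability at least $1-\delta$,*
$$J(\pi^\star)-J(\tilde\pi)\lesssim\frac\sigma\rho\sqrt{C_{\pi^\star}H}\;e.$$

### 5.2 ANNOTATORS WHO DISAGREE

Suppose each label comes from an anonymous annotator $i$, drawn independently from a finite population with probability $\nu_i$. Annotator $i$ satisfies Assumption 1 for a personal reward $r_i$ with summands in $[0,1]$, spread $\sigma_i>0$ and signal strength $\rho_i>0$. The pooled preferences may be intransitive.

**Corollary 5.2.** *Define*
$$\frac1\sigma=\sum_i\frac{\nu_i}{\sigma_i},\qquad\frac\rho\sigma=\sum_i\frac{\nu_i\rho_i}{\sigma_i},\qquad r^\star=\frac\sigma\rho\sum_i\frac{\nu_i\rho_i}{\sigma_i}r_i.$$
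*If Assumption 2 holds for this $r^\star$, then Theorems 4.2 and 5.1 hold with these $r^\star,\sigma,\rho$. If all annotators are noiseless, the same is true with every $\rho_i$ replaced by $1/\sqrt\pi$, so that $r^\star\propto\sum_i\nu_ir_i/\sigma_i$.*

On long trajectories, OVO thus turns Borda aggregation into a weighted sum of utilities. For noiseless annotators, it is the variance-normalized sum advocated by MacAskill et al. (2020). No annotator identities are needed.

### 5.3 COMPARISONS OF SEGMENTS

Practical systems compare segments of a continuing task. Suppose that the MDP, $\mu$ and $\mathcal R$ are time-homogeneous, and that $\mathcal D_{\rm PF}$ consists of independent length-$H$ segments of the stationary behavior chain. Let $\mathcal O_C$ be a set of stationary state-action distributions $d$ of policies, each satisfying $\mathbb E(d/d^\mu)^2\le C$.

**Corollary 5.3.** *Suppose that Assumption 1 holds, $r^\star\in\mathcal R$ and $\bar\alpha\in[1/\ell,1]$. Let $\hat d$ maximize the average of the learned reward $\hat g$ over $\mathcal O_C$. With probability at least $1-\delta$, its true average reward is within $K\frac\sigma\rho\sqrt{C/H}\,e_M$ of the best in $\mathcal O_C$.*

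The rate (2) therefore holds with $H$ equal to the segment length.

**Limitations.** The guarantees are informative only when $H$ is large compared with $Ct^2$, as Theorem 4.3 requires. We have not optimized the dependence on $N$ or $\rho$. As with PVO, the losses need not be convex.

## A DETAILED PROOFS

### A.1 PROOF OF THEOREM 4.1

We first divide time into blocks. Set
$$p=8\log(2H),\qquad\frac1q=\frac12-\frac1p,\qquad m=\lceil4p\rceil t,\qquad n=\lceil H/m\rceil,$$
so that $m\asymp\ell$. Block $j$ consists of the $z_h$ with $(j-1)m<h\le\min(jm,H)$. Let $Y_j=z_{jm}$ for $0<j<n$, and let $Y_0,Y_n$ be constants.

A bounded variable is *local at $j$* if it is a function of $Y_{j-1}$ and block $j$. A *local sum* has the form $U=\text{const}+\sum_jU_j$ with $U_j$ local at $j$. We give it the seminorm
$$[U]=\inf\Big(\sum_j\|U_j\|_q^2\Big)^{1/2},$$
where the infimum is over such representations. Write $S=r^\star(\tau)-\mathbb Er^\star(\tau)$.

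*Proof of Theorem 4.1.* The left side is at most $\|b\|\le1$, so we may assume $\sigma\ge\ell\ge1$. Let $\xi=b-\mathbb Eb-\alpha^\star S$. Then $\mathbb E\xi=0$, $\langle\xi,S\rangle=0$ and $|\xi|\le2H$. It suffices to show that $|\langle\xi,g\rangle|\lesssim\ell/\sigma$ for every additive $g$ with $\|g\|=1$.

**Step 1: Reduction to local sums.** By Lemma A.2(ii), there is a real local sum $U'$ with $[U']\lesssim1$ and
$$|\langle\xi,g\rangle-\langle\xi,U'\rangle|\le2H\cdot H^{-2}\le2\ell/\sigma.$$
Set $U=U'-\mathbb EU'-\langle U',S\rangle S/\sigma^2$. Lemma A.1 with $F=0$ gives $\|U'\|\lesssim1$, and Lemma A.2(i) gives $[S]\lesssim\sigma$. Therefore
$$[U]\lesssim1,\qquad\mathbb EU=\mathbb E[US]=0,\qquad\langle\xi,U'\rangle=\mathbb E[\varphi(S+\mathbb Er^\star)U].$$
We have $\varphi=-1+\int_{-1}^1\mathbf 1\{\varphi>a\}\,da$, and each set $\{\varphi>a\}$ is empty, all of $\mathbb R$, or an upper half-line. It remains to prove
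$$|\mathbb E[U\mathbf 1\{S\in I\}]|\lesssim\ell/\sigma\quad\text{for }I=(x,\infty)\text{ and }I=[x,\infty).\tag{3}$$

**Step 2: Short intervals.** Let $\theta_0=c/\ell$ be given by Lemma A.3. Let $k$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has a finite first moment, it is bounded below on $[-1,1]$, and its Fourier transform vanishes outside $[-1,1]$. Let $Z$ be independent of $\tau$ with density $\theta_0k(\theta_0x)$, so that $\mathbb E|Z|\lesssim\ell$.

For $W\in\{1,U^2\}$, Fourier inversion and Lemma A.3 give
$$\theta_0\,\mathbb E[W\mathbf 1\{|S-x|\le1/\theta_0\}]\lesssim\mathbb E[W\theta_0k(\theta_0(S-x))]\le\int_{-\theta_0}^{\theta_0}|\mathbb E[We^{i\theta S}]|\,d\theta\lesssim\frac1\sigma.$$
Apply Cauchy–Schwarz, and cover a longer interval by intervals of length $2/\theta_0$. This yields
$$\mathbb E[|U|\mathbf 1\{|S-x|\le s\}]\lesssim(\ell+s)/\sigma\quad\text{for all }x\in\mathbb R,\ s\ge0.\tag{4}$$

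**Step 3: Smoothing.** We have $|\mathbf 1\{S\in I\}-\mathbf 1\{S+Z>x\}|\le\mathbf 1\{|S-x|\le|Z|\}$. By (4), replacing the first indicator by the second in (3) costs $\mathcal O(\ell/\sigma)$. For $x'>x$, Fourier inversion and Lemma A.3 give
$$|\mathbb E[U\mathbf 1\{x<S+Z\le x'\}]|\le\int_{-\theta_0}^{\theta_0}\frac{|\mathbb E[Ue^{i\theta S}]|}{|\theta|}\,d\theta\lesssim\ell\sigma\int_{\mathbb R}|\theta|e^{-\theta^2\sigma^2/4}\,d\theta\lesssim\frac\ell\sigma.$$
Letting $x'\to\infty$ proves (3). $\square$

**Lemma A.1** (Covariance under a Complex Tilt). *Let $F=\sum_jF_j$, where $F_j$ is complex, local at $j$, and $|F_j|\le1/100$. Then $\mathbb Ee^F\ne0$. Define $\mathbb E_FU=\mathbb E[Ue^F]/\mathbb Ee^F$ and $\operatorname{Cov}_F(U,V)=\mathbb E_F[UV]-\mathbb E_FU\,\mathbb E_FV$. For all local sums $U,V$,*
$$|\operatorname{Cov}_F(U,V)|\lesssim[U][V].$$

*Proof.* For $W$ local at $j$, define $T_j[W]u=\mathbb E[Wu(Y_j)\mid Y_{j-1}]$. By the Markov property,
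$$\mathbb E\prod_jW_j=T_1[W_1]\cdots T_n[W_n]1.\tag{5}$$

Consider the operator $u\mapsto T_j[1]u-\mathbb Eu$. It vanishes for $j\in\{1,n\}$. For other $j$, it is a product of $\lceil4p\rceil$ centered $t$-step conditional expectations, so its $L^2$ norm is at most $2^{-4p}$. Its $L^1$ and $L^\infty$ norms are at most $2$. By the Riesz–Thorin theorem, its norms on $L^p$ and on the dual space $L^{p'}$ are at most $2\cdot(2^{-4p})^{2/p}=2^{-7}$.

Write $T_j=T_j[e^{F_j}]$. Since $|e^{F_j}-1|\le0.011$ and conditional expectation is a contraction,
$$\|T_ju-\mathbb Eu\|_s\le\|u\|_s/32\quad\text{for }s\in\{p',2,p\}.\tag{6}$$
Let $T_j^*$ be the adjoint for the bilinear pairing $(u,v)=\mathbb E[uv]$. By duality it also satisfies (6).

Starting from $\beta_n=1$ and $\gamma_0=1$, define
$$\lambda_j=\mathbb E[T_j\beta_j],\qquad\beta_{j-1}=\frac{T_j\beta_j}{\lambda_j},\qquad\gamma_j=\frac{T_j^*\gamma_{j-1}}{\mathbb E[T_j^*\gamma_{j-1}]}.$$
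Suppose $\mathbb E\beta_j=1$ and $\|\beta_j-1\|_p\le0.1$. Then (6) gives $\|T_j\beta_j-1\|_p\le0.035$. Hence $|\lambda_j-1|\le0.035$ and $\|\beta_{j-1}-1\|_p\le0.07/0.965\le0.1$. The same induction applies to $\gamma_j$. Thus all $\beta_j,\gamma_j$ are well defined, have mean one, and lie within $0.1$ of $1$ in $L^p$. In particular,
$$\mathbb Ee^F=\prod_j\lambda_j\ne0,\qquad|(\gamma_j,\beta_j)-1|=|(\gamma_j-1,\beta_j-1)|\le0.01.$$

For $W$ local at $j$, equation (5) and Hölder's inequality with $\frac2p+\frac2q=1$ give
$$\mathbb E_FW=\frac{(\gamma_{j-1},T_j[We^{F_j}]\beta_j)}{\lambda_j(\gamma_{j-1},\beta_{j-1})},\qquad|\mathbb E_FW|\le2\|W\|_{q/2}.\tag{7}$$
It follows that $|\operatorname{Cov}_F(U_j,V_j)|\le6\|U_j\|_q\|V_j\|_q$.

Now let $j<k$, and define
$$w_{k-1}=T_k[(V_k-\mathbb E_FV_k)e^{F_k}]\beta_k/\lambda_k,\qquad w_{i-1}=T_iw_i/\lambda_i\quad(j<i<k).$$
Hölder's inequality gives $\|w_{k-1}\|_2\lesssim\|V_k\|_q$. By (7), $(\gamma_{k-1},w_{k-1})=0$. Since $T_i^*\gamma_{i-1}$ is a multiple of $\gamma_i$, we get $(\gamma_i,w_i)=0$ for every $i$. Therefore $|\mathbb Ew_i|=|(1-\gamma_i,w_i)|\le0.1\|w_i\|_2$, and (6) gives $\|w_{i-1}\|_2\le\frac12\|w_i\|_2$. By (5) and Hölder's inequality with $\frac1p+\frac1q+\frac12=1$,
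$$|\operatorname{Cov}_F(U_j,V_k)|=\left|\frac{(\gamma_{j-1},T_j[U_je^{F_j}]w_j)}{\lambda_j(\gamma_{j-1},\beta_{j-1})}\right|\lesssim2^{-(k-j)}\|U_j\|_q\|V_k\|_q.$$
The case $j>k$ is symmetric. Summing over $j,k$ and applying Cauchy–Schwarz completes the proof. $\square$

**Lemma A.2.** *Let $g$ be additive.*

*(i) If $|g_h|\le1$ for all $h$, then $[g]\lesssim\|g\|+1/H$.*

*(ii) If $\|g\|=1$, there is a real local sum $U'$ with $[U']\lesssim1$ and $\mathbb E|g-\mathbb Eg-U'|\le H^{-2}$.*

*Proof.* Let $D_j$ be the increments of the Doob martingale of $g(\tau)$ along the blocks. By the Markov property, $D_j$ is local at $j$. Moreover $\sum_jD_j=g-\mathbb Eg$ and $\sum_j\|D_j\|_2^2=\|g\|^2$. For bounded $D$, interpolation and the weighted AM–GM inequality give
$$\|D\|_q\le\|D\|_2^{1-2/p}\|D\|_\infty^{2/p}\le3\big(\|D\|_2+e^{-p/2}\|D\|_\infty\big),\qquad e^{-p/2}=(2H)^{-4}.$$
Part (i) follows from $\|D_j\|_\infty\le2H$ and $n\le H$. For (ii), take $U'=\sum_jD_j\mathbf 1\{|D_j|\le H^2\}$. The same inequality bounds $[U']$. The discarded parts have total $L^1$ norm at most $\sum_j\|D_j\|_2^2/H^2=H^{-2}$. $\square$

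**Lemma A.3** (Fourier Estimates). *Suppose $\sigma\ge1$. There is $\theta_0=c/\ell$ such that for $|\theta|\le\theta_0$,*
$$\log\mathbb Ee^{i\theta S}=-\theta^2\sigma^2/2+\mathcal O(\ell|\theta|^3\sigma^2),\qquad|\mathbb Ee^{i\theta S}|\le e^{-\theta^2\sigma^2/4}.$$
*If $U$ is a real local sum with $[U]\lesssim1$ and $\mathbb EU=\mathbb E[US]=0$, then also*
$$|\mathbb E[Ue^{i\theta S}]|\lesssim\ell\sigma\theta^2e^{-\theta^2\sigma^2/4},\qquad|\mathbb E[U^2e^{i\theta S}]|\lesssim(1+\theta^2\sigma^2)e^{-\theta^2\sigma^2/4}.$$

*Proof.* Lemma A.1 applies to $F=\omega S$ for complex $|\omega|\le1/(100m)$. For local sums $V,V'$, the function $\omega\mapsto\operatorname{Cov}_{\omega S}(V,V')$ is holomorphic on this disc and bounded by $K[V][V']$. The Schwarz lemma gives
$$|\operatorname{Cov}_{\omega S}(V,V')-\langle V,V'\rangle|\lesssim\ell|\omega|[V][V'].$$
Recall that $[S]\lesssim\sigma$. The function $\log\mathbb Ee^{\omega S}$ and its derivative vanish at zero. Its second derivative is $\operatorname{Cov}_{\omega S}(S,S)=\sigma^2(1+\mathcal O(\ell|\omega|))$. Integrating twice and taking $c$ small proves the first two claims.

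The function $\mathbb E_{\omega S}U$ vanishes at zero and has derivative $\operatorname{Cov}_{\omega S}(S,U)=\mathcal O(\ell|\omega|\sigma)$. Hence $|\mathbb E_{i\theta S}U|\lesssim\ell\sigma\theta^2\lesssim\sigma|\theta|$. It follows that
$$|\mathbb E_{i\theta S}U^2|\le|\operatorname{Cov}_{i\theta S}(U,U)|+|\mathbb E_{i\theta S}U|^2\lesssim1+\theta^2\sigma^2.$$
Multiplying by $|\mathbb Ee^{i\theta S}|$ proves the remaining claims. $\square$

**Lemma A.4** (Signal Strength). *Noiseless labels have $\rho=1/\sqrt\pi+\mathcal O(\ell/\sigma)$. More generally, suppose $\Psi\cdot\operatorname{sign}(\Delta r^\star)$ is nonnegative, and is at least $c_0$ when $|\Delta r^\star|\ge\sigma/2$. Then $\rho\ge c_0/4$ whenever $\sigma\ge K\ell$.*

*Proof.* We may assume $\sigma\ge\ell$. We use the identity
$$\mathbb E|\Delta r^\star|=\frac2\pi\int_0^\infty\frac{1-|\mathbb Ee^{i\theta S}|^2}{\theta^2}\,d\theta .$$
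Replacing $|\mathbb Ee^{i\theta S}|^2$ by $e^{-\theta^2\sigma^2}$ gives the value $2\sigma/\sqrt\pi$. By Lemma A.3, the error is at most a constant times
$$\int_0^{\theta_0}\ell\theta\sigma^2e^{-\theta^2\sigma^2/2}\,d\theta+\frac1{\theta_0}\lesssim\ell.$$
For noiseless labels, $\rho=\mathbb E|\Delta r^\star|/(2\sigma)$. In the general case, $\rho\ge c_0(\mathbb E|\Delta r^\star|-\sigma/2)/(2\sigma)$, and $1/\sqrt\pi-1/4>1/4$. $\square$

### A.2 PROOF OF THEOREM 4.2

The proof uses Assumption 1 only through the following facts, where $\alpha^\star=\rho/\sigma$:
$$\rho\le1,\qquad\sigma\le H,\qquad\alpha^\star\|r^\star\|\le1,\qquad\|\Pi b-\alpha^\star r^\star\|\lesssim\ell/\sigma.\tag{8}$$

Suppose first that $\sigma<\ell$ or $M<K\log(2H|\mathcal R|/\delta)$. Then $e_M\gtrsim1$, and the first claim holds with $\lambda=0$. The second holds because Lemma C.1 gives $J(\pi^\star)-J(\hat\pi)\le2\sqrt{CH}\|r^\star\|$.

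Otherwise $\alpha^\star\le1/\ell\le\bar\alpha$. Let $\alpha^\circ$ be the smallest element of $\Lambda$ with $\alpha^\circ\ge\alpha^\star$. Then $(\alpha^\circ-\alpha^\star)\|r^\star\|\le1/H\le\ell/\sigma$. We work on the events of Lemmas B.2, B.3 and B.4, each applied with $\delta/4$. By (8) and Lemma B.2,
$$\|\hat g-\alpha^\star r^\star\|+\|\hat g-\alpha^\circ r^\star\|\lesssim e_M.\tag{9}$$
This proves the first claim with $\lambda=1/\alpha^\star$.

By Lemma B.4, every $f\in\mathcal F$ satisfies
$$\|r_f^{\hat P}-r_f\|\le H\sum_{h<H}\big(\mathbb E\|\hat P_h-P_h^\star\|_1^2\big)^{1/2}\lesssim e_N.$$
We combine this with Lemma B.3, the optimality in Line 4, and $r_{Q^\star}=r^\star$:
$$\|\hat\alpha r_{\hat f}-\hat g\|\lesssim\|\hat\alpha r^{\hat P}_{\hat f}-\hat g\|_{\rm TJ}+e_N\le\|\alpha^\circ r_{Q^\star}^{\hat P}-\hat g\|_{\rm TJ}+e_N\lesssim\|\alpha^\circ r^\star-\hat g\|+e_N.$$
By (9), the additive function $u=\alpha^\star r^\star-\hat\alpha r_{\hat f}$ therefore has $\|u\|\lesssim e_M+e_N$. Since $\hat\pi$ is optimal for $\hat\alpha r_{\hat f}$, Lemma C.1 gives
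$$\alpha^\star\big(J(\pi^\star)-J(\hat\pi)\big)\le J_u(\pi^\star)-J_u(\hat\pi)\le2\sqrt{CH}\|u\|.$$
Dividing by $\alpha^\star$ finishes the proof. $\square$

### A.3 PROOF OF THEOREM 4.3

Both constructions have actions $\{0,1\}$ and consist of $H/t$ rounds of length $t$. The rounds are independent under $\mu$, so the relaxation time is at most $t$. Within each family, the instances share $P^\star$ and $\mu$, so unlabeled data carry no information. The classes $\mathcal R$ and $\mathcal F$ list the rewards and optimal action values of the family.

Both families will have $\sigma^2\asymp Ht$. Since $\Delta r^\star$ is a sum of independent centered terms bounded by $t$, this implies $\mathbb E(\Delta r^\star)^4\lesssim\sigma^4$. The Paley–Zygmund inequality then gives $\mathbb P(|\Delta r^\star|\ge\sigma)\ge c$. Hence $\rho\ge c$ for both links used below.

**Part (a).** Set
$$k=\frac t3,\quad p_0=\frac2C,\quad L=\log(4M),\quad\eta_0=\frac{k}{18\sqrt{Hp_0L}},\quad q_0=\frac{2\eta_0}k.$$
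The hypothesis on $H$ gives $\eta_0\le1/54$ and $Hp_0\ge L$. The two instances have $\eta=\eta_0$ and $\eta=6\eta_0$. Each round starts with a flag lowered and has three phases of $k$ steps.

1. While the flag is lowered, action $1$ pays $\eta$ and raises the flag with probability $q_0$, and action $0$ pays nothing. We call these *decision states*, and $\mu$ plays action $1$ in them with probability $p_0$. Once the flag is raised, each state of this phase carries a fresh Bernoulli$(p_0)$ bit and pays $\eta$ times that bit.
2. Each step pays $1$ if the flag is lowered and $0$ otherwise.
3. One fair bit is drawn, and each step pays that bit.

Outside decision states, actions have no effect and $\mu$ is uniform. The third phase ensures $\sigma^2\asymp Ht$.

*Coverage.* After $j$ steps of the first phase, any policy has raised the flag with probability at most $1-(1-q_0)^j$. Under $\mu$, this probability is $1-(1-p_0q_0)^j\ge p_0(1-(1-q_0)^j)$ by concavity. Under every policy, the flag stays lowered with probability at least $1-kq_0\ge\frac12$. Hence all state-action density ratios are at most $2/p_0=C$.

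*The optimal actions differ.* At any point after a decision, the optimal remaining value with the flag lowered exceeds its expectation with the flag raised by some $D\in[k(1-\eta),k(1+\eta)]$. In a decision state,
$$Q^\star(s,1)-Q^\star(s,0)=\eta-q_0D.$$
This is at most $-\eta_0/2$ when $\eta=\eta_0$, and at least $\eta_0/2$ when $\eta=6\eta_0$. Every policy visits at least $H/6$ decision states in expectation, and its occupancy is the same in both instances. By the performance difference identity, its two suboptimalities sum to at least $\eta_0H/12$.

*The labels agree.* The return equals $kA+\eta B$, where $A$ is an integer and $B\sim\operatorname{Bin}(H/3,p_0)$ counts the first-phase payments. The functions $A$ and $B$ of the trajectory do not depend on $\eta$. If $6\eta_0|\Delta B|<k$, then $\Delta r^\star$ has the same sign in both instances. By Lemma C.2,
$$\mathbb P\big(|\Delta B|\ge3\sqrt{Hp_0L}\big)\le2e^{-9L/4}\le\frac1{2M}.$$
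The two datasets can thus be coupled to coincide with probability at least $\frac12$. In one of the instances, the expected suboptimality is at least $\eta_0H/48\gtrsim t\sqrt{CH/L}$.

**Part (b).** Set $p_0=1/C$ and $\eta=\frac14\sqrt{Ctd/M}\le\frac14$. A state is a pair $(i,x)$. The context $i$ is drawn uniformly from $[d]$ at every step, and the fair bit $x$ is drawn once per round. Actions do not affect transitions. The policy $\mu$ plays action $1$ with probability $p_0$, so density ratios are at most $C$. For $\theta\in\{\pm1\}^d$, let
$$r_\theta(i,x,a)=\frac14+\frac x2+\eta\theta_ia,\qquad\mathbb P(y=1\mid\tau^0,\tau^1)=\frac1{1+\exp(-\Delta r_\theta/\sqrt{Ht})}.$$
The bits $x$ ensure $\sigma^2\asymp Ht$.

Let $B_i\sim\operatorname{Bin}(H,p_0/d)$ count the steps with context $i$ and action $1$. Flipping $\theta_i$ changes the logit by $2\eta|\Delta B_i|/\sqrt{Ht}$. The KL divergence between two Bernoulli laws is at most one eighth of the squared difference of their logits. The KL divergence between the two datasets is therefore at most
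$$M\cdot\frac{4\eta^2}{8Ht}\cdot\frac{2Hp_0}d=\frac1{16}.$$
By Pinsker's inequality, their total variation distance is at most $\frac14$.

The suboptimality of a policy is $\frac{\eta H}d\sum_i\epsilon_i$, where $\epsilon_i$ is its average probability of taking the wrong action in context $i$. Flipping $\theta_i$ replaces $\epsilon_i$ by $1-\epsilon_i$. For uniformly random $\theta$, we thus have $\mathbb E\epsilon_i\ge\frac38$ for every $i$. Some instance has expected suboptimality at least $3\eta H/8$. $\square$

### A.4 PROOFS FOR SECTION 5

*Proof of Theorem 5.1.* We work on the event used in Appendix A.2, and set $g^\circ=\alpha^\circ r^\star$. By (9) and Lemma B.3, $g^\circ\in\hat{\mathcal G}$, and every $g\in\hat{\mathcal G}$ has $\|g-g^\circ\|\lesssim e$. By Lemma B.4, $P^\star\in\hat{\mathcal P}$.

Let $(g,P)$ attain the inner minimum for $\pi^\star$. The definition of $\tilde\pi$ gives $J_{g^\circ}(\tilde\pi)-\bar g^\circ\ge J_{g,P}(\pi^\star)-\bar g$. Therefore
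$$\alpha^\circ\big(J(\pi^\star)-J(\tilde\pi)\big)\le\big[J_{g^\circ-g}(\pi^\star)-(\bar g^\circ-\bar g)\big]+\big[J_g(\pi^\star)-J_{g,P}(\pi^\star)\big].$$
By Lemmas C.1 and B.3, the first bracket is $\mathcal O(\sqrt{C_{\pi^\star}H}\,e+e_N)$. Telescoping over steps bounds the second by $H\sum_h\mathbb E_{\pi^\star}\|P_h-P_h^\star\|_1$. This is $\mathcal O(\sqrt{C_{\pi^\star}}\,e_N)$ by Cauchy–Schwarz and Lemma B.4. The claim follows from $\alpha^\circ\ge\rho/\sigma$. $\square$

*Proof of Corollary 5.2.* It suffices to verify (8). Its first three inequalities follow from $\rho_i\le1$, $\sigma_i\le H$ and the triangle inequality. The Borda score is linear in $\Psi$, so $b=\sum_i\nu_ib_i$. Theorem 4.1 gives
$$\|\Pi b-\alpha^\star r^\star\|\le\sum_i\nu_i\Big\|\Pi b_i-\frac{\rho_i}{\sigma_i}r_i\Big\|\lesssim\sum_i\frac{\nu_i\ell}{\sigma_i}=\frac\ell\sigma.$$
For noiseless annotators, replacing $\rho_i$ by $1/\sqrt\pi$ adds at most $\sum_i\nu_i|\rho_i-1/\sqrt\pi|\lesssim\ell/\sigma$, by Lemma A.4. $\square$

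*Proof of Corollary 5.3.* The first claim of Theorem 4.2 does not use $\mathcal P$ or $\mathcal F$. It provides $u=r^\star-\lambda\hat g$ with $\lambda\ge0$ and $\|u\|\lesssim\frac\sigma\rho e_M$. Apply Lemma C.1 to a policy started from its stationary distribution $d\in\mathcal O_C$. The per-step averages of $u$ under $d$ and $d^\mu$ then differ by at most $\sqrt{C/H}\|u\|$. Use this for $\hat d$ and for a competitor, together with the optimality of $\hat d$ for $\lambda\hat g$. $\square$

## B CONCENTRATION LEMMAS

Throughout this appendix, $\bar\ell=\bar\alpha\ell\ge1$.

**Lemma B.1.** *Let $g$ be additive with $|g_h|\le\bar\alpha$, and set $v=\|g\|+1/H$. For real $|\omega|\le c/\bar\ell$,*
$$\log\mathbb Ee^{\omega(g-\mathbb Eg)}\lesssim\omega^2v^2,\qquad\mathbb E(g-\mathbb Eg)^4\lesssim v^4+\bar\ell^2v^2.$$

*Proof.* On the complex disc $|\omega|\le1/(100m\bar\alpha)$, the second derivative of $\log\mathbb Ee^{\omega g}$ is $\operatorname{Cov}_{\omega g}(g,g)$. By Lemmas A.1 and A.2(i), it is $\mathcal O(v^2)$. Integrating twice proves the first claim. Cauchy's estimate bounds the fourth cumulant by $K\bar\ell^2v^2$, which proves the second. $\square$

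**Lemma B.2** (Least Squares on Labels). *Let $L=\log(2H|\mathcal R|/\delta)$, $M\ge KL$ and $a=\min_{g\in\mathcal G}\|g-\Pi b\|$. For any distribution of labels, with probability at least $1-\delta$,*
$$\|\hat g-\Pi b\|\lesssim a+\frac1H+\bar\ell\log\frac{2M}\delta\sqrt{\frac LM}.$$

*Proof.* Let $g^\dagger$ attain $a$, and set $\xi=y-\Delta g^\dagger$. The class $\mathcal G$ contains a function of standard deviation at most $1$, so $a\le2$ and $\|g^\dagger\|\le3$. By Lemma B.1, $\mathbb P(|\xi|>x)\le Ke^{-cx/\bar\ell}$. Choose $B=K\bar\ell\log(2M/\delta)$ so that $\mathbb P(|\xi|>B)\le\delta/(2M^4)$. Then $\|\xi\mathbf 1\{|\xi|>B\}\|_2\lesssim\bar\ell/M$. Also, all $M$ samples have $|\xi|\le B$ with probability at least $1-\delta/2$.

Fix $g\in\mathcal G$ with
$$v:=\|g-g^\dagger\|\ge K\big(a+1/H+B\sqrt{L/M}\big).$$
Put $G=\Delta g-\Delta g^\dagger$ and $W=2G\xi-G^2=\xi^2-(\xi-G)^2$. If $\hat g=g$, the sample sum of $W$ is nonnegative. By (1),
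$$\mathbb EW=4\langle g-g^\dagger,\Pi b-g^\dagger\rangle-2v^2\le4av-2v^2.$$
Lemma B.1 gives $\mathbb EG^4\lesssim v^4+\bar\ell^2v^2$. Let $W'=W\mathbf 1\{|\xi|\le B\}$. By Cauchy–Schwarz, $|\mathbb EW-\mathbb EW'|\lesssim(v^2+\bar\ell v)/M$. For large enough $K$ we conclude that
$$\mathbb EW'\le-v^2,\qquad W'\le B^2,\qquad\mathbb EW'^2\lesssim B^2v^2+v^4.$$
By Lemma C.2, the sample sum of $W'$ is nonnegative with probability at most
$$\exp\Big(-\frac{cMv^2}{B^2+v^2}\Big)\le\frac\delta{2H^2|\mathcal R|}.$$
A union bound over $\mathcal G$ excludes every such $g$. $\square$

**Lemma B.3.** *With probability at least $1-\delta$, the following holds for all $g,g'\in\mathcal G$, $\alpha\in\Lambda$, $f\in\mathcal F$ and $P\in\mathcal P$. Both $u=\alpha r_f^P-g$ and $u=g'-g$ satisfy*
$$\|u\|\lesssim\|u\|_{\rm TJ}+e_N,\qquad\|u\|_{\rm TJ}\lesssim\|u\|+e_N,$$
*and $|\bar g-\mathbb Eg|\lesssim e_N$.*

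*Proof.* The variable $X=(\Delta u)^2/2$ lies in $[0,KH^4]$, has mean $\|u\|^2$, and satisfies $\mathbb EX^2\le KH^4\|u\|^2$. Apply Lemma C.2 to $\pm X$ and take a union bound. This gives $\big|\|u\|_{\rm TJ}^2-\|u\|^2\big|\lesssim\|u\|e_N+e_N^2$, which implies the first two claims. The last follows from Hoeffding's inequality and a union bound. $\square$

**Lemma B.4** (Standard Likelihood Bound). *With probability at least $1-\delta$, for all $h<H$ and $P_h\in\mathcal P_h$,*
$$\frac N2\,\mathbb E\|P_h-P^\star_h\|_1^2\le\hat L_h(P_h)-\hat L_h(P_h^\star)+2\log(H|\mathcal P|/\delta).$$

*Proof.* The Hellinger affinity of two distributions is at most $1-\frac18\|P_h-P_h^\star\|_1^2$. There are $2N$ independent transitions at step $h$, so
$$\mathbb E\exp\Big(-\tfrac12\big(\hat L_h(P_h)-\hat L_h(P_h^\star)\big)\Big)\le\exp\Big(-\tfrac N4\mathbb E\|P_h-P^\star_h\|_1^2\Big).$$
Markov's inequality and a union bound finish the proof. $\square$

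## C SUPPORTING LEMMAS

The first lemma is a first-moment form of the change of trajectory measure of Jia et al. (2025).

**Lemma C.1.** *For every additive $g$ and every policy $\pi$, possibly started from a different initial distribution,*
$$|J_g(\pi)-J_g(\mu)|\le\sqrt{C_\pi H}\,\|g\|.$$

*Proof.* Let $Q_h,V_h$ be the value functions of $\mu$ for the reward $g$. Set $A_1=Q_1-\mathbb EQ_1$, and $A_h=Q_h-V_h$ for $h\ge2$. Then
$$g(\tau)-J_g(\mu)=\sum_hA_h(z_h)+\sum_{h<H}\big(V_{h+1}(s_{h+1})-P_h^\star V_{h+1}(z_h)\big).$$
Under $\mu$, the terms on the right are orthogonal martingale increments, so $\sum_h\mathbb EA_h^2\le\|g\|^2$. Under $\pi$, the second sum has mean zero. Hence $J_g(\pi)-J_g(\mu)=\sum_h\mathbb E[(d_h^\pi/d_h^\mu)A_h]$, and Cauchy–Schwarz gives the claim. $\square$

**Lemma C.2** (One-Sided Bernstein Inequality; Boucheron et al., 2013, Chapter 2). *Let $X_1,\dots,X_n$ be independent, with $X_i\le B$ for some $B>0$ and $\sum_i\mathbb EX_i^2\le V$. For every $x>0$,*
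$$\mathbb P\Big(\sum_i(X_i-\mathbb EX_i)\ge x\Big)\le\exp\Big(-\frac{x^2}{2(V+Bx/3)}\Big).$$
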